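# A Johnson–Lindenstrauss Lemma for Resampled Random Projection Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection filters defend a network by drawing new weights at every forward pass. Their justification, the Johnson–Lindenstrauss (JL) lemma, requires the two compared inputs to share the same weights. We determine how much geometry survives without this sharing. Two inputs in $\mathbb R^d$ are fixed in advance and encoded with independent draws, and a comparator receives both draws and both outputs. For accuracy $\epsilon$ and failure probability $\delta$ below an absolute constant, estimating inner products on the unit ball takes $\Theta(\min\{d,\sqrt{d\log(1/\delta)}/\epsilon\})$ linear outputs. The lower bound also holds for the number of output bits of any nonlinear encoder. For distances with relative error, dense Gaussian filters need $d/2$ outputs. We construct a pyramid of Gaussian convolutions that meets the lower bound up to a factor $\log^{3/2}(1/\epsilon)$ for fixed $\delta$. A second construction meets it up to a constant for fixed $\epsilon$. Finally, for every positive semidefinite bilinear similarity on the unit ball, combining fixed and Gaussian filters is optimal among resampled linear layers of width at least $\log(1/\delta)$, up to constant factors in width and error.

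## 1. Introduction

Small input perturbations can change the predictions of deep networks, and adversarial training [4] gives only partial protection. Randomized defenses add another obstacle: a white-box attacker knows the model, but not the random numbers that it will draw next [5]. The difficulty is to add this randomness without destroying the representation.

Dong and Xu [1] proposed Random Projection Filters (RPF) for this purpose. Some filters of a layer are trained, while the others are Gaussian and are redrawn at each pass. Their Theorem 1 is a JL-type bound on the inner product of two filtered inputs. That theorem applies *the same* filters to both inputs. In the defense, a training image and a test image, or a clean image and its perturbation, meet *different* filters. Keeping one public draw does not help, since the attacker can then move inside its kernel. This leaves the question behind the method open: **how far can a layer reduce dimension and preserve geometry when every input gets its own draw?**

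In this paper, we answer this question with three results, for small $\epsilon$ and $\delta$.

- **Inner products.** On the unit ball, the optimal width is the geometric mean of the input dimension $d$ and the JL dimension $\epsilon^{-2}\log(1/\delta)$, capped at $d$. Gaussian filters attain it. No other linear layer does better, and no network does better with the same number of output bits.
- **Distances.** Relative error matters when one input is a small perturbation of the other. Here dense Gaussian filters give almost no reduction. Gaussian *convolutions* at logarithmically many strides achieve width $O(\sqrt d\,\epsilon^{-1}\log^{3/2}(1/\epsilon))$ for fixed $\delta$, which is optimal up to the logarithm.
- **Partial replacement.** For any similarity $x^\top\Theta y$ with $\Theta\succeq0$ on the unit ball, we characterize the optimal error of resampled linear layers by the eigenvalues of $\Theta$. The RPF design of fixed plus Gaussian filters attains it, up to constants in width and error.

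Our upper bounds give the comparator both draws, whereas the classifier in [1] is not told its draw. Our lower bounds hold in either case. The results concern geometry and make no claim about the accuracy of a trained network.

## 2. Related Work

### 2.1. Adversarial Attacks and Defense

Athalye *et al.* [6] attack randomized defenses by averaging over many draws. Our guarantees hold for all inputs chosen before the actual draws, so they cover such attackers. Ahmadi *et al.* [7] derandomize RPF by voting over fixed draws. Recent architectures still justify RPF by the JL inequality for a shared draw [8].

### 2.2. Random Projection

With a shared draw, the optimal dimension in the distributional JL lemma is $\Theta(\min\{d,\epsilon^{-2}\log(1/\delta)\})$ [2, 9, 10]. Nachum *et al.* [3] treat shared random convolutions. Our upper bounds use Mathé's Gaussian estimator [11], Kronecker sketches [12], four-wise independent signs [13] and the median estimator [14]. The cancellation in our pyramid follows the combination formula of sparse grids and multi-index Monte Carlo [15, 16]. Measuring leading directions exactly and sketching the rest is familiar from trace estimation [17].

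### 2.3. Sketching without Shared Randomness

In the private-coin simultaneous message model, equality of $d$-bit strings costs $\Theta(\sqrt d)$ bits [18, 19, 20]. The upper bound intersects a random row of a table with a random column. Combined with Newman's theorem [21], this simulates a JL sketch of integer vectors at cost $\sqrt d/\epsilon^2$, up to logarithms. That is the best earlier bound we know for Euclidean distance with relative error. Mironov, Naor and Segev [22] connect the model to adversarial inputs, for equality and set difference.

The closest analogue of our inner product theorem is quantum. Anshu, Landau and Liu [23] show that estimating the overlap of two separated states with constant confidence takes $\Theta(\max\{\epsilon^{-2},\sqrt d/\epsilon\})$ copies.

Our general lower bound combines the repeated-message idea of Babai and Kimmel [20] with strong data processing, which Hadar *et al.* [24] applied to correlation estimation. Our bound for general similarities uses the log-determinant design of Kiefer and Wolfowitz [25].

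## 3. Methodology

### 3.1. Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\epsilon,\delta\le c_0$ for a sufficiently small absolute constant $c_0$, and $L=\log(1/\delta)$.

**Resampled Layers** A *linear layer of width $N\ge1$* is a random matrix $A\in\mathbb R^{N\times d}$ with any distribution. Thus $N$ counts scalar outputs. This includes convolutions, dropout, and mixtures of trained and random filters. Inputs $x,y$ receive independent copies $A,A'$, and a comparator sees $(A,Ax,A',A'y)$.

More generally, an *encoder of width $N$* is a random map that is either such a layer or takes at most $2^N$ values for each draw. The second case allows any network with $N$ output bits. The draws are always given to the comparator at no cost.

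**Tasks** Each guarantee below must hold for every admissible pair $x,y$, with probability at least $1-\delta$ over the draws.

- *Inner product task:* for $\|x\|,\|y\|\le1$, estimate $\langle x,y\rangle$ within $\epsilon$.
- *Distance task:* for all $x,y$, estimate $\|x-y\|^2$ within $\epsilon\|x-y\|^2$.

### 3.2. Resampled Random Projection Filters

We begin with the quantity studied in [1].

**Theorem 1.** *Let*
$$N_*=\min\{d,\ \sqrt{dL}/\epsilon\}.\tag{1}$$

*(a) A layer of at most $CN_*$ dense standard Gaussian filters solves the inner product task.*

*(b) Every encoder that solves the inner product task or the distance task has width at least $cN_*$. This holds even if the distance task is restricted to the unit ball.*

For (a), the comparator outputs $\langle A^\top Ax,A'^\top A'y\rangle/N^2$. The proof of (b) resembles an attack. It runs the encoder about $d/N$ times on one input and samples a substantially different input consistent with all the outputs. Comparing both with a third, weakly correlated input then requires more information than that input's encoding can carry. All proofs are in the supplementary material.

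### 3.3. Convolution Pyramids

An additive guarantee says little about two nearby images. For relative error, the comparator should apply a common linear map to both inputs, so that their shared part cancels exactly.

Reshape the inputs into matrices $X,Y$. If one pass reports $SX$ and the other reports $YR^\top$, the comparator can compute $S(X-Y)R^\top$. However, if $S$ has $r$ rows and $R$ has $s$ rows, the squared norm of this matrix has relative variance of order $1/r+1/s$ when $X-Y$ has rank one. Taking $r,s\approx\epsilon^{-2}$ costs $\sqrt d/\epsilon^2$ outputs. We arrange for the terms $1/r$ and $1/s$ to cancel across several reshapings, leaving terms of order $1/(rs)$.

Let $m=2^J\le d$ and $q=\lceil\sqrt{d/m}\rceil$. After padding with zeros, regard each input as an element of $\mathbb R^q\otimes(\mathbb R^2)^{\otimes J}\otimes\mathbb R^q$. For $0\le j\le J$, let $x_{(j)}$ be its reshaping into a $q2^j\times q2^{J-j}$ matrix.

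> **Algorithm 1** Convolution Pyramid
>
> **Forward pass on $x$.** For $j=0,\dots,J$, independently:
> 1. Draw $S_j\in\mathbb R^{2^j\times q2^j}$ with i.i.d. $\mathcal N(0,2^{-j})$ entries.
> 2. Draw $R_j\in\mathbb R^{2^{J-j}\times q2^{J-j}}$ with i.i.d. $\mathcal N(0,2^{j-J})$ entries.
> 3. Output $S_jx_{(j)}$ and $x_{(j)}R_j^\top$.
>
> **Comparison of $x$ and $y$.** Take the matrices $S_i$ from the pass on $x$ and the matrices $R_j$ from the pass on $y$. For $i\le j$, put
> $$E_{ij}=\|(S_i\otimes I_{2^{j-i}}\otimes R_j)(x-y)\|^2.$$
> Return
> $$\widehat E=\sum_{j=0}^{J}E_{jj}-\sum_{j=0}^{J-1}E_{j,j+1}.\tag{2}$$

Both outputs at level $j$ are convolutions of the flattened input. The map $x_{(j)}R_j^\top$ has $2^{J-j}$ filters whose length and stride are $q2^{J-j}$. The map $S_jx_{(j)}$ has $2^j$ filters with dilation $q2^{J-j}$.

**Theorem 2.** *(a) Algorithm 1 has width at most $4(J+1)\sqrt{dm}$. For all $x,y$,*
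$$\mathbb E\widehat E=\|x-y\|^2,\qquad \operatorname{Var}\widehat E\le\frac{12J+8}{m}\,\|x-y\|^4.\tag{3}$$
*Consequently, a linear layer of width at most $C\sqrt d\,\epsilon^{-1}\log^{3/2}(1/\epsilon)\,L$ solves the distance task.*

*(b) Another linear layer, of width at most $C\sqrt{dL}/\epsilon^2$, also solves it.*

Width $d$ always suffices. By Theorem 1, part (a) is therefore optimal up to $\log^{3/2}(1/\epsilon)$ for fixed $\delta$, and part (b) is optimal up to a constant for fixed $\epsilon$. We do not determine the joint dependence on $\epsilon$ and $\delta$ for this task.

The pyramid also works with short random seeds, so each output can carry its own draw.

**Corollary 1.** *Fix $\delta$, and let $U\ge\sqrt d/\epsilon$ be an integer. Estimating squared Euclidean distance on $\{-U,\dots,U\}^d$ with relative error $\epsilon$ has private-coin simultaneous message complexity*
$$\Omega\big(\min\{d,\sqrt d/\epsilon\}\big)\quad\text{and}\quad O\big(\sqrt d\,\epsilon^{-1}\log^{3/2}(1/\epsilon)\log(dU)\big).$$

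These bounds also give a robust nearest-neighbor rule. Store $n$ examples, each with its own hidden draw. Suppose $x$ is within distance $a$ of an example of its class and at distance at least $b$ from all other classes. By a union bound, each perturbation of norm at most $r<b$ is classified correctly with probability at least $1-n\delta$, provided $(1+\epsilon)(a+r)^2<(1-\epsilon)(b-r)^2$.

### 3.4. Optimality of Partial Replacement

A learned similarity weights some directions more than others, which gives trained filters a role. Let $\Theta\succeq0$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>d$. Let $e_N(\Theta,\delta)$ be the infimal additive error with which a resampled linear layer of width $N$ estimates $x^\top\Theta y$ on the unit ball, with failure probability at most $\delta$.

**Theorem 3.** *Suppose $N\ge L$. Put $M=\lceil N^2/L\rceil$ and*
$$\mathcal R(k)=\Big(\frac1M\sum_{i=k+1}^{k+M}\sigma_i^2\Big)^{1/2}.$$
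*There is an absolute integer $C_1$ such that*
$$e_N(\Theta,\delta)\ge c\,\mathcal R(C_1N),\qquad e_{3N}(\Theta,\delta)\le C\,\mathcal R(N).\tag{4}$$
*The upper bound uses the top $2N$ eigenvectors as fixed filters, together with $N$ resampled standard Gaussian filters.*

Thus fixed filters handle about $N$ directions, random filters handle the next $N^2/L$, and the remaining directions can be ignored.

## 4. Comparisons

### 4.1. State-of-the-art Comparison

Table 1 collects the bounds. All comparisons in this section are theoretical.

*Table 1. Order of the width for fixed $\delta$ and $\epsilon\ge d^{-1/2}$. The generic simulation assumes integer inputs and omits logarithms.*

| Method | Inner products | Distances |
|---|---|---|
| One shared, hidden draw [2] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Fixed filters | $d$ | $d$ |
| Generic simulation [18, 21] | $\sqrt d/\epsilon^2$ | $\sqrt d/\epsilon^2$ |
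| Resampled filters (this paper) | $\sqrt d/\epsilon$ | $\sqrt d\,\epsilon^{-1}\log^{3/2}(1/\epsilon)$ |
| Lower bound for resampling (this paper) | $\sqrt d/\epsilon$ | $\sqrt d/\epsilon$ |

### 4.2. Ablation Study

**Secrecy of the Draws** Both draws must be hidden when the inputs are chosen. If $N<d$ and the attacker sees $A$, it can choose a unit vector $x\in\ker A$. The pairs $(x,x)$ and $(-x,x)$ then produce identical observations, so neither task can be solved.

**Structure of the Filters** Dense Gaussian filters cannot replace the pyramid, even with trained filters added.

**Proposition 1.** *Suppose a layer consists of fixed rows and i.i.d. centered Gaussian rows with any covariance. If it solves the distance task, its width is at least $d/2$.*

**Decay of the Weights** Let $\sigma_i=i^{-\alpha}$ and $d\ge CN^2$, and fix $\delta$. Fixed filters alone have optimal error $\sigma_{N+1}\asymp N^{-\alpha}$, by the kernel argument above. Theorem 3 gives optimal error of order $N^{-2\alpha}$ for $0<\alpha<1/2$, and $N^{-\alpha-1/2}$ for $\alpha>1/2$.

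## 5. Conclusion

Resampled filters can preserve geometry for a comparator that knows the draws, but their width must grow like $\sqrt d$. For bilinear similarities on the unit ball, the combination of fixed and Gaussian filters is optimal up to constants. For relative distances, dense Gaussian filters fail, while a convolution pyramid is nearly optimal at fixed confidence. Two questions remain for distances: whether the factor $\log^{3/2}(1/\epsilon)$ is needed, and whether the optimal dependences on $\epsilon$ and $\delta$ can be attained together.

# Supplementary Material

## A. Standard Tools

We use Bernstein's inequality, Gaussian concentration, and the following facts. Information is measured in nats.

**(T1) Gaussian quadratic forms** [26, Ch. 6]. If $\zeta\sim\mathcal N(a,\Omega)$ and $\|B\|\le1$, then with probability at least $1-4e^{-u}$,
$$|\zeta^\top B\zeta-\mathbb E\zeta^\top B\zeta|\le C\sqrt u\,\big(\|\Omega\|_F+\|\Omega\|^{1/2}\|a\|\big)+Cu\|\Omega\|.$$

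**(T2) Data processing for an event.** For probability laws $P,Q$ and an event $G$,
$$\mathrm{KL}(P\|Q)\ge P(G)\log\frac1{Q(G)}-\log2.$$

**(T3) Gaussian strong data processing.** Let $z,h$ be independent standard Gaussian vectors, and let $w=\rho z+\sqrt{1-\rho^2}\,h$ with $0\le\rho\le1$. If $z\to w\to Y$ is a Markov chain, then $I(z;Y)\le\rho^2I(w;Y)$. This is entropy contraction for the Ornstein–Uhlenbeck semigroup [27, Ch. 5], applied to the law of $w$ given $Y$.

**(T4) Uniform convergence** [26, Ch. 8]. For $D$ i.i.d. points in $\mathbb R^d$, the expected largest difference between the empirical and true probabilities of a halfspace is at most $C\sqrt{d/D}$.

## B. Proof of Theorem 1

### B.1. Upper Bound

**Lemma 1.** *Let $G,G'$ be independent standard Gaussian $N\times d$ matrices, with $N\ge L$. For $\|x\|,\|y\|\le1$, put $\hat x=G^\top Gx/N$ and $\hat y=G'^\top G'y/N$. For each matrix $B$, with probability at least $1-\delta$,*
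$$|\hat x^\top B\hat y-x^\top By|\le C\big(\|B\|\sqrt{L/N}+\|B\|_F\sqrt L/N\big).$$

*Proof.* For fixed $u$, the variable $u^\top(\hat x-x)$ is an average of $N$ independent centered variables with subexponential norm at most $C\|u\|$. Bernstein's inequality bounds its absolute value by $C\|u\|\sqrt{L/N}$, except with probability $\delta/3$. The same holds for $\hat y$. Apply this to both terms of
$$\hat x^\top B\hat y-x^\top By=(\hat x-x)^\top B\hat y+x^\top B(\hat y-y),$$
conditioning on $\hat y$ in the first.

It remains to bound $\|B\hat y\|$. By rotation invariance, $\hat y$ has the law of $(\|h\|^2y+\|y\|\|h\|Z)/N$, where $h\sim\mathcal N(0,I_N)$ and $Z$ is an independent standard Gaussian vector on $y^\perp$. Except with probability $\delta/3$, we have $\|h\|^2\le CN$ and $\|BZ\|\le\|B\|_F+C\sqrt L\|B\|$. Then $\|B\hat y\|\le C(\|B\|+\|B\|_F/\sqrt N)$. ∎

Take $B=I$ and $N=\lceil C\sqrt{dL}/\epsilon\rceil$ with $C$ large. If $N<d$, then $L\le N$ and Lemma 1 gives error at most $\epsilon$. Otherwise, $d$ Gaussian filters determine the input almost surely.

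### B.2. Lower Bound

We prove the bound for any encoder that estimates $\langle x,y\rangle$, or $\|x-y\|^2$, with additive error $10\epsilon$ on the unit ball. This covers both tasks. A finite-valued encoder defined only on the ball is extended by one of its values.

Put $\rho=200\epsilon\le1$. We may assume that
$$\rho^2d\ge C_0L\tag{5}$$
for a large absolute constant $C_0$. Otherwise, increase $\epsilon$ and $\delta$ within $(0,c_0]$ until equality holds, in which case the bound below gives $N\ge cd$. If equality cannot be reached, then $d$ is bounded by an absolute constant and $N\ge1$ suffices.

We may also assume $N\le d/100$. Set $t=\lfloor d/(100N)\rfloor$, so that $t\ge d/(200N)$.

**Step 1: noisy encodings.** An *encoding of $z$* consists of a fresh draw and its output on $(z+g)/(2\sqrt d)$, where $g\sim\mathcal N(0,I_d)$ is fresh and unobserved. If $z\sim\mathcal N(0,I_d)$ and $Y$ is its encoding, then
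$$I(z;Y)\le N.\tag{6}$$
Indeed, the draw is independent of $z$. Given the draw, the information is $\frac12\operatorname{rank}(A)\log2$ in the linear case and at most $N\log2$ in the finite case.

**Step 2: a test.** Call $z$ *typical* if $|\|z\|^2-d|\le\rho d/100$. By (T1) and (5), a standard Gaussian vector is typical with probability at least $1-\delta$.

Fix typical $z,z'$, and put $\gamma=\langle z,z'\rangle/d$. Let $w=\rho z'+\sqrt{1-\rho^2}\,h$ with $h\sim\mathcal N(0,I_d)$. Consider encodings of $z$ and $w$, with noises $g$ and $g'$. By (T1) and (5), with probability at least $1-\delta$, the quantities
$$\|z+g\|^2,\qquad\|w+g'\|^2,\qquad\langle z+g,w+g'\rangle$$
are within $\rho d/50$ of $2d$, $2d$ and $\rho\gamma d$, respectively. The actual inputs $x,y$ then lie in the unit ball and satisfy
$$\Big|\langle x,y\rangle-\frac{\rho\gamma}4\Big|\le\frac{\rho}{200},\qquad\Big|\|x-y\|^2-1+\frac{\rho\gamma}2\Big|\le\frac\rho{50}.$$
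For either quantity, the cases $\gamma\ge0.99$ and $\gamma\le1/2$ are separated by more than $\rho/10=20\epsilon$. Thresholding the comparator therefore gives a test $\psi$ on pairs of encodings. It returns $1$ in the first case and $0$ in the second, each with error probability at most $2\delta$.

**Step 3: a second explanation of the outputs.** Draw $z\sim\mathcal N(0,I_d)$, and let $\mathbf Y=(Y_1,\dots,Y_t)$ be conditionally independent encodings of $z$. Draw $z'$ from the conditional law of $z$ given $\mathbf Y$, conditionally independently of $z$. Form $w$ from $z'$ as in Step 2, and let $Y'$ be a fresh encoding of $w$.

The pair $(z',\mathbf Y)$ has the same law as $(z,\mathbf Y)$. Applying Step 2 to $(z',z')$ gives $\mathbb P(\psi(Y_i,Y')=0)\le3\delta$ for each $i$. By Markov's inequality,
$$\mathbb P\Big(\sum_i\psi(Y_i,Y')\ge t/2\Big)\ge1-6\delta.\tag{7}$$

By (6) and conditional independence, $I(z;z')\le I(z;\mathbf Y)\le tN\le d/100$. For two independent standard Gaussian vectors, exponential Markov gives
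$$\mathbb P(\langle z,z'\rangle>d/2)\le e^{-d/4}(4/3)^{d/2}\le e^{-d/10}.$$
Since $d\ge100$, (T2) shows that this event has probability at most $1/5$ under the actual law.

Let $\pi(z,Y')$ be the probability that $\psi(\widetilde Y,Y')=1$ over a fresh encoding $\widetilde Y$ of $z$. When $z,z'$ are typical and $\gamma\le1/2$, Step 2 gives $\mathbb E[\pi\mid z,z']\le2\delta$. Therefore
$$\mathbb P(\pi\le\sqrt\delta)\ge\tfrac45-2\delta-2\sqrt\delta.\tag{8}$$

**Step 4: counting information.** Let $G$ be the intersection of the events in (7) and (8). It depends only on $(z,\mathbf Y,Y')$ and has probability at least $1/2$.

Now consider the law under which $\mathbf Y$ and $Y'$ are independent given $z$, with the same conditional marginals. Given $(z,Y')$, the tests $\psi(Y_i,Y')$ are then independent Bernoulli variables with mean $\pi$. So $G$ has probability at most $2^t\delta^{t/4}\le\delta^{t/8}$. By (T2),
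$$I(\mathbf Y;Y'\mid z)\ge\frac{tL}{16}-\log2\ge\frac{tL}{32}.$$

On the other hand, $(z,\mathbf Y)\to z'\to w\to Y'$ is a Markov chain. By (T3) and (6),
$$I(\mathbf Y;Y'\mid z)\le I(z';Y')\le\rho^2I(w;Y')\le\rho^2N.$$
Combining the two bounds gives $N^2\ge dL/(6400\rho^2)$. ∎

## C. Proofs for the Distance Task

### C.1. Proof of Theorem 2(a)

Each of the $2(J+1)$ output matrices has $qm$ entries, and $q\le2\sqrt{d/m}$. This gives the width.

For $i\le j$, the matrices $S_i$ and $R_j$ act on disjoint tensor factors. The comparator can apply $R_j$ to the reported $(S_i\otimes I)x$, and $S_i$ to the reported $(I\otimes R_j)y$. It can therefore compute $E_{ij}$.

Put $v=x-y$, and assume $\|v\|=1$ by homogeneity. Define
$$\Delta_j=S_j^\top S_j-I,\qquad\Gamma_j=R_j^\top R_j-I,$$
each acting on its own tensor factors. These $2(J+1)$ matrices are independent and centered. For $i\le j$,
$$E_{ij}=1+v^\top\Delta_iv+v^\top\Gamma_jv+v^\top\Delta_i\Gamma_jv.$$
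In (2), all terms with a single random factor cancel, except those containing $\Delta_J$ and $\Gamma_0$:
$$\widehat E-1=v^\top\Delta_Jv+v^\top\Gamma_0v+\sum_{j=0}^Jv^\top\Delta_j\Gamma_jv-\sum_{j=0}^{J-1}v^\top\Delta_j\Gamma_{j+1}v.\tag{9}$$
Every term is centered. Distinct terms are uncorrelated, since their product is linear in some independent centered matrix that occurs in only one of them.

If $S$ has $r$ rows and i.i.d. $\mathcal N(0,1/r)$ entries, then for every matrix $B$,
$$\mathbb E\langle S^\top S-I,B\rangle^2=\frac2r\Big\|\frac{B+B^\top}2\Big\|_F^2\le\frac2r\|B\|_F^2.\tag{10}$$
Thus the covariance operator of $S^\top S-I$ has norm at most $2/r$. By independence, the covariance operator of $\Delta_i\otimes\Gamma_j$ is the tensor product of the two covariance operators. Its norm is at most
$$\frac2{2^i}\cdot\frac2{2^{J-j}}=\frac{4\cdot2^{j-i}}m.$$

Each term in (9) pairs $\Delta_J$, $\Gamma_0$ or $\Delta_i\otimes\Gamma_j$ with the partial trace of $vv^\top$ over the unused factors. That partial trace is positive semidefinite with trace one, so its Frobenius norm is at most one. Both $S_J$ and $R_0$ have $m$ rows. Hence
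$$\operatorname{Var}\widehat E\le\frac{2+2+4(J+1)+8J}{m},$$
which proves (3).

Choose the smallest $J$ with $(12J+8)2^{-J}\le\epsilon^2/4$. Then $J=O(\log(1/\epsilon))$ and $m=O(\epsilon^{-2}\log(1/\epsilon))$. By Chebyshev's inequality, one pyramid fails with probability at most $1/4$. The median of $O(L)$ independent pyramids fails with probability at most $\delta$. If $m>d$, the identity layer already satisfies the claimed width bound. ∎

### C.2. Proof of Theorem 2(b)

Let $\mu$ be the median of $|\mathcal N(0,1)|$, and let $D=\lceil Cd/\epsilon^2\rceil$. Apply (T4) to standard Gaussian points. Since the density of $|\mathcal N(0,1)|$ is bounded below near $\mu$, there are fixed distinct vectors $f_1,\dots,f_D$ such that, for every $v\ne0$, each of the sets
$$\{i:|\langle f_i,v\rangle|\le(1-\epsilon/3)\mu\|v\|\},\qquad\{i:|\langle f_i,v\rangle|\ge(1+\epsilon/3)\mu\|v\|\}\tag{11}$$
has at most $(1/2-c\epsilon)D$ elements.

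Define $p$ by $p^2D=C'L/\epsilon^2$, with $C'$ large. If $p>1$, then $d\le CL$ and the identity layer suffices. Otherwise, each pass retains each filter independently with probability $p$, and aborts if it retains more than $2pD$. The probability of an abort is at most $e^{-pD/3}\le\delta/4$. The width is $O(pD)=O(\sqrt{dL}/\epsilon^2)$.

Ignoring aborts, each index is common to both passes independently with probability $p^2$. For these indices, the comparator knows $\langle f_i,v\rangle$ with $v=x-y$. Fix one of the sets in (11). The number of common indices inside it, minus the number outside it, has mean at most $-2c\epsilon p^2D$ and variance at most $p^2D$. By Bernstein's inequality, it is negative except with probability $\delta/4$.

So with probability at least $1-\delta$, the median of $|\langle f_i,v\rangle|/\mu$ over the common indices lies in $(1\pm\epsilon/3)\|v\|$. Its square is the required estimate. On an abort or an empty intersection, the comparator outputs zero, so the case $v=0$ is also correct. ∎

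### C.3. Proof of Corollary 1

In each matrix of Algorithm 1, replace the Gaussian entries by four-wise independent signs with the same variance. Use independent seeds for different matrices. The matrix $S^\top S-I$ is still centered, and for symmetric $B$,
$$\mathbb E\langle S^\top S-I,B\rangle^2=\frac2r\sum_{a\ne b}B_{ab}^2.$$
The inequality in (10) therefore holds, and so does (3). Each seed has $O(\log d)$ bits [13]. Before normalization, each output is an integer of magnitude at most $dU$. Sending the seeds and outputs gives the upper bound.

For the lower bound, round inputs in the unit ball to $U^{-1}\mathbb Z^d$. This changes their distance by at most $\sqrt d/U\le\epsilon$. A protocol then estimates the original squared distance within $\epsilon(2+\epsilon)^2+\epsilon(4+\epsilon)\le10\epsilon$. Section B.2 applies. ∎

### C.4. Proof of Proposition 1

Suppose there are $N_t$ fixed rows and $N_r$ Gaussian rows, with $N_t+N_r<d/2$. Let $W$ be the span of the fixed rows, and let $H$ be the support of the Gaussian law. Let $V,V'$ be the row spaces of $A,A'$.

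If $\dim((W+H)/W)\ge2N_r$, then $V\cap V'=W$ almost surely. Otherwise, both row spaces lie in $W+H$, which has dimension less than $d$. In either case, some fixed $v\ne0$ is almost surely orthogonal to $V\cap V'$. Hence $v=a+a'$ with $a\in\ker A$ and $a'\in\ker A'$.

Let $z\sim\mathcal N(0,\tau^2I)$, and compare the input pairs $(z,z)$ and $(z,z+v)$. We have
$$(Az,A'(z+v))=(A(z+a),A'(z+a)).$$
Given the draws, the second experiment is thus the first with $z$ shifted by a fixed vector. As $\tau\to\infty$, their total variation distance tends to zero. By dominated convergence, this remains true after averaging over the draws.

However, the comparator must output zero in the first experiment and a positive number in the second, each with probability at least $1-\delta$. This is a contradiction. ∎

## D. Proof of Theorem 3

Work in an eigenbasis of $\Theta$. Note that $N\le M\le2N^2/L$.

### D.1. Upper Bound

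The fixed filters give the contribution of the first $2N$ coordinates exactly. Discard the coordinates beyond $N+M$, at a cost of at most $\sigma_{N+M+1}\le\mathcal R(N)$. The remaining diagonal block $B$ satisfies
$$\|B\|_F\le\sqrt M\,\mathcal R(N),\qquad\|B\|\le\sigma_{2N}\le\sqrt{M/N}\,\mathcal R(N).$$
Lemma 1 estimates its contribution within $C\mathcal R(N)\sqrt{ML}/N\le C\mathcal R(N)$.

### D.2. Lower Bound

**Step 1: flattening the spectrum.** Let $k=\kappa N$ for a large absolute integer $\kappa$, and take $C_1=4\kappa$. We may assume $\mathcal R(4k)>0$. Put
$$\sigma=\sigma_{4k},\qquad\nu=4k+M,\qquad D=\min\{d,\nu\}.$$
Restrict the inputs to the first $D$ coordinates, and precompose the layer with a diagonal contraction. This gives a layer of the same width and error for
$$\Theta'=\operatorname{diag}(\min\{\sigma_i,\sigma\})_{i\le D}.$$
Its Frobenius norm $H$ satisfies $H^2\ge\max\{4k\sigma^2,\ M\mathcal R(4k)^2\}$. By giving the comparator more information if necessary, we may assume that $A$ has $N$ orthonormal rows.

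**Step 2: noise adapted to the layer.** Maximize $\mathbb E\log\det(A\Sigma A^\top)$ over the compact convex set
$$\Big\{\tfrac12(I/D+\Sigma_1):\ 0\preceq\Sigma_1\preceq I/k,\ \operatorname{tr}\Sigma_1\le1\Big\}.$$
The integrand and its derivative are bounded on this set. A maximizer $\Sigma$ satisfies $\|\Sigma\|\le1/k$ and $\operatorname{tr}\Sigma\le1$. Define
$$F_A=A^\top(A\Sigma A^\top)^{-1}A,\qquad F=\mathbb EF_A.$$
First-order optimality gives $\operatorname{tr}(F\Sigma')\le\operatorname{tr}(F\Sigma)=N$ for every feasible $\Sigma'$.

Let $I-\Pi$ be the projection onto $k$ leading eigenvectors of $F$. Taking $\Sigma_1=(I-\Pi)/k$ shows that their eigenvalues average at most $2N$. Hence
$$\|\Pi F\Pi\|\le2N.\tag{12}$$

**Step 3: two hypotheses.** Set $\Lambda=\Pi\Theta'\Pi/(4H\sqrt\nu)$. This matrix is positive semidefinite, and
$$\|\Lambda\|_F\le\frac1{4\sqrt\nu},\qquad\operatorname{tr}\Lambda\le\frac14,\qquad\|\Lambda\|\le\frac1{16k}.$$
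Moreover, $\|\Pi\Theta'\Pi\|_F^2\ge H^2-2k\sigma^2\ge H^2/2$. Since $4k/\nu\ge L/(2N)$,
$$\mu:=\operatorname{tr}(\Theta'\Lambda)\ge\frac H{8\sqrt\nu}\ge\frac\sigma{12}\sqrt{\frac LN}.\tag{13}$$

For $b\in\{0,1\}$, let $(\xi,\eta)$ be a centered Gaussian pair with covariance
$$\Omega_b=\begin{pmatrix}\Sigma+2\Lambda&b\Lambda\\ b\Lambda&\Sigma+2\Lambda\end{pmatrix},$$
and use the inputs $x=\xi/2$ and $y=\eta/2$. We have $\|\Omega_b\|\le2/k$ and $\operatorname{tr}\Omega_b\le3$, so $\|\Omega_b\|_F\le\sqrt{6/k}$.

By (T1), with probability at least $1-\delta$, both $\|\xi\|^2$ and $\|\eta\|^2$ are at most $3/2+C\sqrt{L/k}$, and $|\xi^\top\Theta'\eta-b\mu|\le C\sigma\sqrt{L/k}$. For large $\kappa$, (13) then gives
$$\|x\|,\|y\|\le1,\qquad|x^\top\Theta'y-b\mu/4|\le\mu/16.$$
A comparator with error less than $\mu/16$ would therefore identify $b$ with error probability at most $2\delta$. Let $P_b$ be the law of its observations. By (T2), we would have
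$$\mathrm{KL}(P_1\|P_0)\ge(1-2\delta)\log\frac1{2\delta}-\log2>\frac L4.\tag{14}$$

**Step 4: independent draws see little correlation.** Given $A,A'$, the whitened outputs have cross-covariance $bQ$, where
$$Q=(A\bar\Sigma A^\top)^{-1/2}A\Lambda A'^\top(A'\bar\Sigma A'^\top)^{-1/2},\qquad\bar\Sigma=\Sigma+2\Lambda.$$
Since $0\preceq\Lambda\preceq\bar\Sigma/2$, we have $\|Q\|\le1/2$. Using also $\bar\Sigma\succeq\Sigma$, the conditional divergence is
$$-\tfrac12\log\det(I-QQ^\top)\le\|Q\|_F^2\le\operatorname{tr}(F_A\Lambda F_{A'}\Lambda).$$
The draws are independent, and $\Lambda=\Pi\Lambda\Pi$. Taking expectations and applying (12) gives
$$\mathrm{KL}(P_1\|P_0)\le\operatorname{tr}(F\Lambda F\Lambda)\le4N^2\|\Lambda\|_F^2\le\frac{N^2}{4M}\le\frac L4.$$
This contradicts (14). Therefore
$$e_N(\Theta,\delta)\ge\frac\mu{16}\ge\frac1{128}\sqrt{\frac M{4k+M}}\;\mathcal R(4k)\ge c\,\mathcal R(C_1N).\qquad∎$$
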